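# Refitting a calibrated generalised posterior: a square-root law for the learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Generalised Bayesian Inference (GBI), a learning rate $\eta$ is often calibrated by fitting to $n$ observations and scoring on held-out data. It is then reused when the posterior is refitted to all $N$ observations. We show that reuse can undo the calibration, and we find the changes of rate which control the damage. Our bounds hold for every prior, in any dimension and under any misspecification. They need iid data and a bounded loss, but no complexity, convexity or stability condition. For estimation the rate should become $\eta\sqrt{n/N}$. Up to third moments, the refit then updates the calibrated posterior with the population loss. For losses in $[0,1]$ we compute the exact large-sample worst-case increase in posterior risk for every rule. At small $\eta$ it is $\eta/8$ if the rate is kept and $\eta^2\sqrt{n/N}/48$ under the square-root rule, which is minimax. For prediction the quantity to preserve is $n\eta(1-\eta)$. When single observations have little influence and a small fraction is held out, this protects the expected log predictive density if $\eta\ge1/2$. If $\eta<1/2$, it can happen that no learning rate on the full data recovers it.

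**Keywords:** Generalised Bayesian inference, learning rate, data splitting, refitting, model misspecification.

## 1 Introduction

A Gibbs posterior (Zhang, 2006; Bissiri et al., 2016) combines a prior $\pi$, a loss $\ell$ and data $\mathbf x=(x_1,\dots,x_n)$ as

$$\pi_\eta(d\phi\mid\mathbf x)\propto\exp\Big\{-\eta\sum_{i=1}^n\ell(\phi;x_i)\Big\}\,\pi(d\phi).\tag{1}$$

Lee, Liu and Nicholls (2025) infer the learning rate $\eta$ from a held-out calibration sample $\mathbf y=(y_1,\dots,y_J)$. They then report $\pi_{\hat\eta}(\cdot\mid\mathbf x,\mathbf y)$, which uses the estimated rate and all $N=n+J$ observations. The reported posterior has never been scored on held-out data. The authors state as an assumption that the calibration carries over, and support it by experiment. Their own text-analysis example gives a reason to look more closely: the calibrated rate roughly halves as the training fraction grows from $1/6$ to $5/6$.

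The assumption matters most where existing theory says least. The models for which tempering is useful tend to be misspecified, multimodal and of dimension comparable to the sample size. There is no Laplace approximation, and a few extra observations can move the posterior to a different mode.

Our main contribution is a theory of the refit which needs no regularity of the model. Write $\eta'$ for the rate used on the full data.

1. With $\eta'=\eta\sqrt{n/N}$, the refit does not increase the estimation risk, apart from a third-moment term and a sampling error free of the dimension. This holds for the realised data and for data-dependent $\eta$ (Theorem 1).
2. For every pair $(\eta,\eta')$ we give the exact worst-case increase in posterior risk over all models. The square-root rule is minimax as $\eta\to0$, and improves on reuse by an order in $\eta$ (Theorem 2).
3. For prediction the corresponding rule is $N\eta'(1-\eta')=n\eta(1-\eta)$, and there is a threshold at $\eta=1/2$ below which no rule exists (Theorem 3).

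Section 2 defines the risks, gives an example and reviews related work. Sections 3 and 4 treat estimation and prediction, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Refitting after Calibration

Let $k=n/N$ be the training fraction and let $n_*=nJ/N\ge\min(n,J)/2$. Write $\mathbb E_z$ for expectation over a test point $z\sim p^*$. Fix a reference parameter $\widetilde\phi$, normally the pseudo-true one, and put

$$X(\phi;z)=\ell(\phi;z)-\ell(\widetilde\phi;z),\qquad\Delta(\phi)=\mathbb E_zX(\phi;z),\qquad M_r(\phi)=\mathbb E_z|X(\phi;z)|^r.$$

**Assumption 1 (Sampling model).** The entries of $\mathbf x$ and $\mathbf y$ are iid from $p^*$, the prior is a probability measure, and $X$ is jointly measurable with $|X|\le B$.

This is in force throughout. The parameter space is arbitrary, and the model may change with $N$.

Subscript $0$ refers to the training posterior $\pi_\eta(\cdot\mid\mathbf x)$ and subscript $1$ to the refit $\pi_{\eta'}(\cdot\mid\mathbf x,\mathbf y)$. Posterior means are $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$. For a bounded function $u$, let

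$$\Psi_0(\eta,u)=\log\int\exp\Big\{u(\phi)-\eta\sum_{i=1}^nX(\phi;x_i)\Big\}\,\pi(d\phi),\tag{2}$$

and define $\Psi_1(\eta',u)$ in the same way from all $N$ observations. We compare the two posteriors on three risks, each a function of the realised data.

**Posterior risk:** $G_j=\langle\Delta\rangle_j$ is the mean excess risk of a posterior draw. It measures concentration on $\widetilde\phi$ and is the target of SafeBayes (Grünwald, 2012).

**Pooled risk:** $l_j$ is the negative log posterior density at $\widetilde\phi$, the estimation risk of Lee et al. (2025). It satisfies $l_1-l_0=\Psi_1(\eta',0)-\Psi_0(\eta,0)$.

**Product risk:** $\tilde l_j=-\mathbb E_z\log\langle e^{-X(\cdot;z)}\rangle_j$. When $\ell$ is a negative log-likelihood this is their prediction risk, the negative Expected Log Pointwise Predictive Density (ELPPD), up to a constant.

### 2.1 Simple example illustrating the choice of rule

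Let $z=(j,s)$, where the cell $j$ is uniform on $\{1,\dots,M\}$ and $s$ is an independent fair sign. The parameter space consists of a point $\phi_0$ with loss zero and a *coin cluster* $\{-1,1\}^M$. Within the cluster the prior is uniform and

$$\ell(\phi;z)=c+b\,\phi_js.\tag{3}$$

Every member of the cluster has population loss $c$, but the cluster can fit noise. Such a loss is the negative log-likelihood of a misspecified model, up to a constant. Take $p(z\mid\phi)=p^*(z)e^{-\ell(\phi;z)-C}$ with $C$ large, and give the remaining mass to a symbol which is never observed.

Take $M=N^3$, so that with probability at least $1-1/N$ no cell is seen twice. After $t$ observations at rate $w$, the log posterior odds of the cluster exceed the log prior odds by $t\{\log\cosh(wb)-wc\}$. Put

$$\lambda=N\eta'-n\eta,\qquad\alpha=\frac{N\eta'^2-n\eta^2}{N\eta'-n\eta},\tag{4}$$

and suppose $\lambda>0$. Refitting changes the log odds by

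$$N\log\cosh(\eta'b)-n\log\cosh(\eta b)-\lambda c=\lambda(\alpha b^2/2-c)+O(Nb^4).\tag{5}$$

Choose the prior odds so that the log odds before and after are equal and opposite. As $N\to\infty$ at fixed $k$, the refit then moves all the posterior mass from one component to the other.

Reuse of $\eta$ gives $\alpha=\eta$. With $c=\eta b^2/4$ and $b$ small, the training posterior sits on the pseudo-true parameter $\phi_0$ and the refit abandons it. The posterior risk rises by $c$ and the pooled risk by a multiple of $J$. If $\alpha<0$, the choice $c=\alpha b^2/4$ makes the refit abandon a better cluster. Only $\alpha=0$ excludes both failures, and this is the square-root rule.

The product risk of the cluster is about $c-b^2/2$, so the same reasoning gives $\alpha=1$ for prediction. Informally, $\alpha$ is the rate at which the refit absorbs the new data. We show below that what this example suggests holds in general.

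### 2.2 Related literature

Held-out calibration followed by a refit is used by Lee et al. (2025), who keep $\eta$ fixed, and by Perrotta (2020), who keeps $n\eta$ fixed. McLatchie et al. (2024) and Ray et al. (2026) study tempering when the posterior concentrates. Høgsgaard et al. (2026) prove an optimal oracle inequality for exponential weights at a fixed rate. None of these papers bounds the risk of a refit by that of the calibrated posterior.

There are two standard routes to such a bound. One is algorithmic stability (Bousquet and Elisseeff, 2002), which Zou et al. (2026) use to get sharp rates for smooth, strongly convex estimators in proportional dimension. The other is a PAC-Bayes bound with the training posterior as prior (Ambroladze et al., 2006; Catoni, 2007). For losses in $[0,1]$ and $\eta'=\eta$ it gives $G_1\le G_0+\eta/8$, up to sampling error. We show that this term is attained, and that changing the rate removes it.

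More data can hurt a misspecified posterior (Grünwald and van Ommen, 2017; Viering and Loog, 2021), and our examples use the mechanism of Grünwald and Langford (2007). Sellke and Yin (2025) prove that this cannot happen for certain well-specified maximum likelihood estimators. Rates of order $n^{-1/2}$ are familiar from worst-case tuning (Cesa-Bianchi and Lugosi, 2006), and square-root scaling is used to match gradient noise across batch sizes (Hoffer et al., 2017).

Our proofs build on ideas from disordered systems. Matching two moments of a log normalising constant is the Lindeberg method (Chatterjee, 2005; Carmona and Hu, 2006), and Poisson interpolation appears in Franz and Leone (2003). Those arguments compare expectations or laws. We need to compare two posteriors built from the same data, and do so by pairing a forward and a backward martingale, in the spirit of Lyons and Zheng (1988). Lemma D.1 is a finite-sample form of the equations of state of Watanabe (2010).

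## 3 Refitting for Estimation

Throughout, $\delta\in(0,1)$ and $L=\log(4N/\delta)$.

### 3.1 The square-root rule

Let $\eta>0$ and $\eta'=\sqrt k\,\eta$, so that $\lambda=J\eta'/(1+\sqrt k)$. For a free constant $0<\zeta\le1/B$, define

$$\varepsilon_\eta(\phi)=\mathbb E_z\big\{(\eta\eta'|X|+\zeta)\,X^2e^{2\eta|X|}\big\}.\tag{6}$$

This is a third moment of the excess loss plus an adjustable multiple of the second.

**Theorem 1 (Square-root refit).** *Let $\eta'=\sqrt k\,\eta$.*

*(i) For any fixed $\eta$ and bounded measurable $u$, each of the inequalities*

$$\Psi_0(\eta,u-\lambda\Delta-\lambda\varepsilon_\eta)-\frac{72\lambda L}{\zeta n_*}\le\Psi_1(\eta',u)\le\Psi_0(\eta,u-\lambda\Delta+\lambda\varepsilon_\eta)+\frac{72\lambda L}{\zeta n_*}\tag{7}$$

*holds with probability at least $1-\delta$. Both hold in expectation with $L$ replaced by $\log4N$.*

*(ii) Let $\rho$ be a prior for $\eta$. With probability at least $1-\delta$, simultaneously for all distributions $\hat\rho$ of $\eta$,*

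$$\int(G_1-G_0)\,d\hat\rho\le\int\big(\langle\varepsilon_\eta\rangle_0+\langle\varepsilon_\eta\rangle_1\big)\,d\hat\rho+\frac{144\{\mathrm{KL}(\hat\rho\|\rho)+L\}}{\zeta n_*}.\tag{8}$$

The proof is in Appendices A and B. Part (i) says that, on the logarithmic scale, the refit is the measure $e^{-\lambda\Delta(\phi)}\pi_\eta(d\phi\mid\mathbf x)$. The calibration data act like the population loss, because the noise they add is offset by the lower weight on the training data. Restricting $\pi$ gives the same statement on any fixed set of parameters.

Taking $u=0$ bounds the pooled risk:

$$l_1-l_0\le\log\big\langle e^{-\lambda(\Delta-\varepsilon_\eta)}\big\rangle_0+\frac{72\eta L}{\zeta\sqrt k}.$$

If $\varepsilon_\eta\le\Delta$, the increase is at most logarithmic in $N$. This condition holds in Section 2.1 with $c=\eta b^2/4$, $\zeta=\eta/8$ and small $b$, where reuse of $\eta$ gave an increase linear in $J$.

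In part (ii), $\hat\rho$ may depend on the data in any way. It can be the pooled or product posterior of Lee et al. (2025), in which case (8) concerns the model-averaged belief update. It can also be a point estimate on a grid $\mathcal S$, with $\mathrm{KL}=\log|\mathcal S|$.

The error in (8) involves only the two posteriors being compared, so it shrinks as they contract. Suppose $\eta$ and $B$ are bounded and, for $j=0,1$, that $\langle M_2\rangle_j=O(G_j)$ and $\langle M_3\rangle_j=o(G_j)$. Letting $\zeta\to0$ slowly gives

$$G_1\le\{1+o(1)\}\,G_0+O\big(L/(\zeta n_*)\big).$$

The refit therefore inherits the contraction rate of the calibrated posterior, with leading constant one, down to nearly the parametric rate.

### 3.2 The exact cost of a rule

Now suppose $\ell$ takes values in $[0,1]$, and let $\eta>0$ and $\eta'\ge0$ be arbitrary. For a probability measure $\mu$ on $[0,1]$ with mean $m(\mu)$, put

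$$K_\mu(w)=\log\int e^{-wt}\mu(dt),\qquad d(\mu)=\frac{NK_\mu(\eta')-nK_\mu(\eta)}{J}.\tag{9}$$

Write $\operatorname{osc}f=\sup_\mu f(\mu)-\inf_\mu f(\mu)$ and define

$$H_k(\eta,\eta')=\inf_{a>0}\operatorname{osc}(m+ad).\tag{10}$$

This number depends only on $k$, $\eta$ and $\eta'$. It is the most that refitting can cost in large samples.

**Theorem 2 (Worst-case refit).**

*(i) Let $a>0$, $\kappa=\eta'+N|\eta-\eta'|/J$ and $L\le J/2$. In every model, with probability at least $1-\delta$,*

$$G_1-G_0\le\operatorname{osc}(m+ad)+12a\kappa\sqrt{L/J}.$$

*(ii) Fix $k,\eta,\eta'$ and $\epsilon>0$. There are models, indexed by $N\to\infty$, in which $G_1-G_0\ge H_k(\eta,\eta')-\epsilon$ with probability tending to one.*

*(iii) For all $\eta>0$,*

$$H_k(\eta,\eta')=1\ \text{ if }\eta'\le k\eta,\qquad H_k(\eta,\eta)\le\frac\eta8,\qquad H_k(\eta,\sqrt k\,\eta)\le\frac{\sqrt k\,\eta^2}{24}.$$

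*As $\eta\to0$ at fixed $k$,*

$$H_k(\eta,\eta)\sim\frac\eta8,\qquad H_k(\eta,\sqrt k\,\eta)\sim\inf_{\eta'\ge0}H_k(\eta,\eta')\sim\frac{\sqrt k\,\eta^2}{48}.$$

The proof is in Appendix C. Keeping $n\eta$ fixed can cost the whole range of the loss. Keeping $\eta$ fixed can cost about $\eta/8$, however small the held-out fraction. For a model of complexity $D$, worst-case tuning gives $\eta\asymp\sqrt{D/n}$. The cost of reuse is then of order $\sqrt{D/n}$, and the cost of the square-root rule is of order $D/n$.

One consequence is that the held-out score certifies the posterior which is actually reported.

**Corollary 1 (Held-out certificate).** *Let $\ell\in[0,1]$ and let $\mathcal S$ be a finite set of positive rates. With probability at least $1-\delta$, for every $\eta\in\mathcal S$ the square-root refit satisfies*

$$\langle\mathbb E_z\ell(\cdot;z)\rangle_1\le\frac1J\sum_{j=1}^J\langle\ell(\cdot;y_j)\rangle_0+\frac{\eta^2}{24}+37\sqrt{\frac{\log(8N|\mathcal S|/\delta)}{n_*}}.$$

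*Proof.* Apply Theorem 2(i) at level $\delta/(2|\mathcal S|)$ with $a=J/\lambda\le2/\eta'$. Here $\kappa\le3\eta/2$, and Appendix C.3 shows that the oscillation is at most $\eta^2/24$. If the resulting $L$ exceeds $J/2$, the claim is trivial. Bound $\langle\mathbb E_z\ell\rangle_0$ by Hoeffding's inequality given $\mathbf x$, and take a union bound. ∎

## 4 Refitting for Prediction

The condition $\alpha=1$ reads $N\eta'(1-\eta')=n\eta(1-\eta)$. We take the larger root,

$$\eta'=\tfrac12+\sqrt{\tfrac14-k\eta(1-\eta)}.\tag{11}$$

For $\eta\ge1/2$ this moves the rate towards one, and ordinary Bayes is the only fixed point. Put $\gamma=(\eta'-\sqrt k\,\eta)/(\eta'+\sqrt k\,\eta)$. Appendix D.1 shows that $0<\gamma\le\frac12\sqrt{J/n}$ when $\eta\ge1/2$, and that $\gamma=O(J/n)$ at fixed $\eta>1/2$.

To state the converse, call a model *$b$-local* if $|X|\le2b$ and $0\le\Delta\le b^{3/2}$ everywhere. For small $b$ a single observation has little influence. Posterior averaging then changes the log score by at most order $b^2$, so $b^2$ is the scale on which to judge a rule.

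**Theorem 3 (Predictive refit).**

*(i) Let $\eta\ge1/2$, $J\le n$ and $0<\zeta\le1/B$, and take $\eta'$ from (11). There is a constant $C$, depending only on $B$ and $\eta$, such that*

$$\mathbb E\tilde l_1\le\mathbb E\tilde l_0+C\sum_{j=0,1}\mathbb E\big\langle(\gamma+\zeta)M_2+M_3+\Delta^2\big\rangle_j+\frac{144\log4N}{\zeta n_*}.\tag{12}$$

*(ii) Fix $k$ and any $\eta,\eta'$ with $\lambda>0$ and $\alpha\ne1$. For all small $b$ there are $b$-local models in which $\tilde l_1\ge\tilde l_0+|\alpha-1|b^2/5$ with probability tending to one.*

*(iii) Let $0<\eta<1/2$. There is $c_\eta>0$ such that, for all small $b$ and every fixed $k<1$, there are $b$-local models in which*

$$\inf_{\eta'\ge0}\tilde l_1\ge\tilde l_0+c_\eta b^2$$

*with probability tending to one.*

The proof is in Appendix D. In $b$-local models, letting $N\to\infty$ and then $\zeta\to0$ in (12) bounds the cost of rule (11) by a multiple of $b^2\sqrt{J/n}+b^3$. This is negligible on the scale $b^2$ when $b$ and $J/n$ are small.

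By (ii), reuse of any $\eta\ne1$ can cost a fixed multiple of $b^2$ at every split. The assumption that predictive calibration carries over is therefore false in general. By (iii), below $\eta=1/2$ it cannot be repaired by changing the rate, even if $\eta'$ is chosen with knowledge of $p^*$.

## 5 Discussion

A calibrated learning rate belongs to the sample size at which it was calibrated. When the data are recombined, the quantity to carry over is $n\eta^2$ for estimation and $n\eta(1-\eta)$ for prediction. Neither correction needs extra computation. For a $2{:}1$ split the first multiplies the rate by $0.82$. If predictive calibration selects a rate below $1/2$, only the training posterior keeps its held-out guarantee in general.

Our bounds are one-sided. They say that the refit is not worse than the calibrated posterior, and do not say that $\eta'$ is optimal for the full data. They also concern risk and not coverage. In a regular model, a rate chosen to match the sampling covariance (Lyddon et al., 2019) does not depend on $n$, and the square-root rule widens the resulting credible sets by a factor $k^{-1/4}$.

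Theorem 3(i) is weaker than the estimation results, since it holds in expectation at a non-random $\eta$. We have not proved a version for a rate selected by the product posterior. The models in the lower bounds depend on $N$ and were built to be extreme. The constants in the sampling errors have not been optimised.

An unbounded loss with envelope $F(z)=\sup_\phi|X(\phi;z)|$ can be handled by conditioning $p^*$ on $F\le B$. This adds $N\Pr(F>B)$ to $\delta$, and the risks then refer to the conditioned distribution. Dependent data would need a different argument.

## Appendix A: Interpolating between the two posteriors

For a probability measure $\mu$ on any bounded interval, define $m$, $K_\mu$ and $d$ as in Section 3.2. Write $\mu(h)=\int h\,d\mu$ and $\mu_w(dt)\propto e^{-wt}\mu(dt)$. Put

$$A(\mu)=\frac NJ\{K_\mu(\eta')-K_\mu(\eta)\},\qquad\bar m(\mu)=\max_{0\le w\le\max(\eta,\eta')}|m(\mu_w)|.$$

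We have $K_\mu'(w)=-m(\mu_w)$ and $d=K_\mu(\eta')+kA$. Hence, for any $\kappa\ge\eta'+N|\eta-\eta'|/J$,

$$|A(\mu)|\le\kappa\bar m(\mu),\qquad|d(\mu)|\le\kappa\bar m(\mu).\tag{A.1}$$

**Lemma A.1.** *Let $X(\phi;z)$ be any measurable function with values in an interval $I\subseteq[-B,B]$, and define $\Psi_0,\Psi_1$ by (2). Let $\kappa$ be as above, $0<\theta\le1/(2\kappa B)$ and $\sigma\in\{-1,1\}$. Suppose a bounded measurable $h$ satisfies*

$$\sigma d(\mu)+4\theta\kappa^2\bar m(\mu)^2\le\mu(h)\quad\text{for every }\mu\text{ on }I.\tag{A.2}$$

*Put $\bar h(\phi)=\mathbb E_zh(X(\phi;z))$. Then, for every bounded measurable $u$,*

$$\mathbb E\exp\Big[\frac{\sigma\theta}2\big\{\Psi_1(\eta',u)-\Psi_0(\eta,u+\sigma J\bar h)\big\}\Big]\le4N.$$

*Proof.* **The path.** Let $(U_i,z_i)$ be the points of a Poisson process with intensity $N\,dt\,p^*(dz)$, where $t\in[0,1]$. Give them independent Bernoulli$(k)$ marks $\xi_i$. Points with $\xi_i=1$ are training data and the rest are calibration data. Let point $i$ have weight $w_i(t)=\xi_i\eta$ for $t<U_i$ and $w_i(t)=\eta'$ for $t\ge U_i$. Define

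$$\Phi_t=\log\int\exp\Big\{u+\sigma(1-t)J\bar h-\sum_iw_i(t)X(\cdot;z_i)\Big\}\,d\pi,$$

and let $\nu_t$ be the corresponding probability measure on $\phi$. For these Poisson samples, $\Phi_0=\Psi_0(\eta,u+\sigma J\bar h)$ and $\Phi_1=\Psi_1(\eta',u)$.

Between jumps, $\Phi_t$ has derivative $-\sigma J\nu_t(\bar h)$. Let $\mu_i$ be the law of $X(\phi;z_i)$ when $\phi$ is drawn from $\nu_{U_i}$ with the term for point $i$ deleted. The jump at $U_i$ is

$$K_{\mu_i}(\eta')-\xi_iK_{\mu_i}(\eta)=(\xi_i-k)A(\mu_i)+(1-\xi_i)d(\mu_i),$$

as is checked for $\xi_i=0$ and $\xi_i=1$. Put $a_i=\sigma\theta A(\mu_i)$, so $|a_i|\le1/2$ by (A.1). Then $\sigma\theta(\Phi_1-\Phi_0)=\mathcal B+\mathcal F$, where

$$\mathcal B=\sum_i\{(\xi_i-k)a_i-(1-\xi_i)a_i^2\},\qquad\mathcal F=\sum_{i:\xi_i=0}\{\sigma\theta d(\mu_i)+a_i^2\}-\theta J\int_0^1\nu_t(\bar h)\,dt.$$

**Backward in time.** Condition on all the $(U_i,z_i)$. At time $U_i$, earlier points have weight $\eta'$ whatever their marks. So $a_i$ depends only on the marks of later points. Reveal the marks in decreasing order of $U_i$. With $q=1-k$ and $|a|\le1/2$,

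$$ke^{qa}+qe^{-ka-a^2}=e^{qa}(k+qe^{-a-a^2})\le e^{qa}(1-qa)\le1.$$

Each factor of $e^{\mathcal B}$ thus has conditional mean at most one, and $\mathbb Ee^{\mathcal B}\le1$.

**Forward in time.** Condition instead on the training points and their times. The calibration points form an independent Poisson process with intensity $J\,dt\,p^*(dz)$, and each has weight zero until it arrives. Let $\mu_{t,z}$ be the law of $X(\phi;z)$ under $\nu_{t-}$. Then $\mu_i=\mu_{U_i,z_i}$ for a calibration point, and

$$g(t,z)=\sigma\theta d(\mu_{t,z})+\theta^2A(\mu_{t,z})^2$$

is predictable. By (A.1), $|g|\le\frac32\theta\kappa\bar m\le\frac34$. Therefore

$$e^g-1\le g+g^2\le\theta(\sigma d+4\theta\kappa^2\bar m^2)\le\theta\mu_{t,z}(h).$$

Since $\mathbb E_z\mu_{t,z}(h)=\nu_{t-}(\bar h)$, it follows that

$$\mathcal F\le\sum_{i:\xi_i=0}g(U_i,z_i)-J\int_0^1\mathbb E_z\{e^{g(t,z)}-1\}\,dt.$$

For bounded predictable $g$, the exponential of the right side has mean one. This is the exponential martingale of a marked Poisson process (Brémaud, 1981, Chapter VIII). Hence $\mathbb Ee^{\mathcal F}\le1$.

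**Fixed sample sizes.** Cauchy–Schwarz gives $\mathbb Ee^{\sigma\theta(\Phi_1-\Phi_0)/2}\le1$. By Stirling's formula, the two sample sizes equal $n$ and $J$ with probability at least $1/(e^2\sqrt{nJ})\ge1/(4N)$. Conditioning on this event proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Write $v(\mu)$ and $c_3(\mu)$ for the variance and third cumulant, so $K_\mu'''(w)=-c_3(\mu_w)$. Since $N\eta'^2=n\eta^2$, the variance terms cancel in Taylor's formula:

$$Jd(\mu)=-\lambda m(\mu)+\frac12\int_0^\eta\big\{n(\eta-w)^2-N(\eta'-w)_+^2\big\}\,c_3(\mu_w)\,dw.$$

The kernel is non-negative because $\sqrt N(\eta'-w)\le\sqrt n(\eta-w)$. Its total mass is $(n\eta^3-N\eta'^3)/6=\lambda\eta\eta'/6$. Thus

$$Jd(\mu)=\lambda\Big\{-m(\mu)+\frac{\eta\eta'}6\,\bar c_3(\mu)\Big\},\tag{B.1}$$

where $\bar c_3(\mu)$ is an average of $c_3(\mu_w)$ over $w\in[0,\eta]$.

For such $w$, Jensen's inequality gives $1/\mu(e^{-wt})\le\mu(e^{\eta|t|})$. Increasing functions of $|t|$ are positively correlated, so

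$$\mu_w(|t|^r)\le\mu(|t|^re^{\eta|t|})\,\mu(e^{\eta|t|})\le\mu(|t|^re^{2\eta|t|}).$$

A third cumulant is at most six times the third absolute moment in modulus. Hence $|\bar c_3|\le6\mu(|t|^3e^{2\eta|t|})$ and $\bar m^2\le\mu(t^2e^{2\eta|t|})$.

We may take $\kappa=3\eta/2$, since $\sqrt k+1/(1+\sqrt k)\le3/2$. Set $\theta=\zeta n_*/(36\lambda)$. Using $\lambda\ge J\eta'/2$ and $n_*=kJ$,

$$\theta\le\frac{\zeta}{18\eta}\le\frac1{2\kappa B},\qquad4J\theta\kappa^2=\frac{\zeta(J\eta')^2}{4\lambda}\le\zeta\lambda.$$

So (A.2) holds with $Jh(t)=\lambda\{-\sigma t+(\eta\eta'|t|+\zeta)t^2e^{2\eta|t|}\}$, for which $\sigma J\bar h=-\lambda\Delta+\sigma\lambda\varepsilon_\eta$. Lemma A.1 gives

$$\mathbb E\exp\Big[\frac{\sigma\zeta n_*}{72\lambda}\big\{\Psi_1(\eta',u)-\Psi_0(\eta,u-\lambda\Delta+\sigma\lambda\varepsilon_\eta)\big\}\Big]\le4N.\tag{B.2}$$

Markov's and Jensen's inequalities give part (i).

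For part (ii), use (B.2) once with $\sigma=1$, $u=\lambda(\Delta-\varepsilon_\eta)$, and once with $\sigma=-1$, $u=0$. By Cauchy–Schwarz, $\mathbb E\exp(\zeta n_*W_\eta/144)\le4N$, where

$$W_\eta=\frac1\lambda\log\big\langle e^{\lambda(\Delta-\varepsilon_\eta)}\big\rangle_1+\frac1\lambda\log\big\langle e^{-\lambda(\Delta+\varepsilon_\eta)}\big\rangle_0\ge G_1-G_0-\langle\varepsilon_\eta\rangle_0-\langle\varepsilon_\eta\rangle_1.$$

Integrate over $\rho$ and apply Markov's inequality. With probability at least $1-\delta$,

$$\log\int\exp(\zeta n_*W_\eta/144)\,d\rho\le L.$$

The variational inequality $\int f\,d\hat\rho\le\mathrm{KL}(\hat\rho\|\rho)+\log\int e^f\,d\rho$ now gives (8). ∎

## Appendix C: Proof of Theorem 2

### C.1 Upper bound

Apply Lemma A.1 with $\ell$ in place of $X$ and $I=[0,1]$. Put $R=\mathbb E_z\ell$, so $G_1-G_0=\langle R\rangle_1-\langle R\rangle_0$. Let $o_-$ and $o_+$ be the infimum and supremum of $m+ad$, and take $\theta=\kappa^{-1}\sqrt{L/(2J)}\le1/(2\kappa)$.

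Condition (A.2) holds for $\sigma=1$ with $h=(o_+-t)/a+4\theta\kappa^2$. It holds for $\sigma=-1$ with $h=(t-o_-)/a+4\theta\kappa^2$. Taking $u=-J\bar h$ and $u=0$ respectively, we get $\mathbb Ee^{\theta D_\pm/2}\le4N$ for

$$D_+=\Psi_1(\eta',JR/a)-\Psi_0(\eta,0)-Jo_+/a-4J\theta\kappa^2,$$

$$D_-=\Psi_0(\eta,-JR/a)-\Psi_1(\eta',0)+Jo_-/a-4J\theta\kappa^2.$$

By Cauchy–Schwarz and Markov, $D_++D_-\le4L/\theta$ with probability at least $1-\delta$. By Jensen,

$$D_++D_-\ge\frac Ja\{G_1-G_0-(o_+-o_-)\}-8J\theta\kappa^2.$$

Finally $8J\theta\kappa^2+4L/\theta=8\sqrt2\,\kappa\sqrt{JL}\le12\kappa\sqrt{JL}$, which proves (i).

### C.2 Lower bound

Let $\mathcal C$ be the convex hull of the points $(m(\mu),d(\mu))$. It is compact, because $m$ and $d$ are weakly continuous. The minimax theorem gives

$$H_k=\inf_{a>0}\max_{(r_1,r_2)\in\mathcal C-\mathcal C}(r_1+ar_2)=\max\{r_1:(r_1,r_2)\in\mathcal C-\mathcal C,\ r_2\ge0\}.$$

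The function $d$ is not constant. It separates point masses if $\lambda\ne0$. If $\lambda=0$, it vanishes on point masses and is negative elsewhere. So $\mathcal C-\mathcal C$ contains a point with $r_2>0$, and we may mix a little of it into the maximiser. This gives finitely supported random measures $\mu^A$ and $\mu^B$ with

$$m_B-m_A>H_k-\epsilon/2,\qquad d_B>d_A.$$

Here $m_S=\mathbb Em(\mu^S)$, and $d_S$ and $K_S$ are defined in the same way.

Let an observation be $z=(j,\mu^A,\mu^B)$ with independent components and $j$ uniform on $\{1,\dots,N^3\}$. The sample space is finite. A parameter is a label $S\in\{A,B\}$ together with a table $(t_z)$ of values in $[0,1]$, and $\ell(\phi;z)=t_z$. Given $S$, the prior draws the entries independently, with $t_z$ distributed as the component $\mu^S$ of $z$. The log prior odds of $B$ against $A$ are

$$-n\{K_B(\eta)-K_A(\eta)\}-J(d_B-d_A)/2.$$

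With probability at least $1-1/N$ the observations are distinct. Each observation at rate $w$ then multiplies the weight of label $S$ by $\exp K_{\mu^S}(w)$. By the law of large numbers, the log posterior odds are $-J(d_B-d_A)/2+o_p(N)$ before the refit and $J(d_B-d_A)/2+o_p(N)$ after it.

Given the label, unobserved entries keep their prior law, and the observed ones have total $p^*$-probability at most $N^{-2}$. Hence $\langle R\rangle_0\to m_A$ and $\langle R\rangle_1\to m_B$ in probability. This proves (ii).

### C.3 Evaluation of $H_k$

If $\eta'\le k\eta$ then $d(\delta_1)\ge d(\delta_0)$, so every oscillation in (10) is at least one. Letting $a\to0$ gives $H_k=1$.

Otherwise $\lambda>0$. Put $f=m+Jd/\lambda$, which vanishes on point masses. Rescaling $a$ gives

$$H_k=\inf_{a>0}\operatorname{osc}\{(1-a)m+af\}.\tag{C.1}$$

Suppose two random measures have equal expected $m$, and expected values of $f$ which differ by $D\ge0$. The oscillation in (C.1) is then at least $aD$. It is also at least $|1-a|$, by comparing $\delta_0$ and $\delta_1$. So

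$$H_k\ge D/(1+D).\tag{C.2}$$

For the pair $\delta_{1/2}$ and Bernoulli$(1/2)$, the difference is

$$D_1=\frac{|\log\cosh(\eta'/2)-k\log\cosh(\eta/2)|}{\eta'-k\eta}.$$

**Unchanged rate.** Here $f=m+K_\mu(\eta)/\eta$ lies in $[0,\eta/8]$, by Jensen's inequality and Hoeffding's lemma. Taking $a=1$ gives $H_k\le\eta/8$. Since $D_1\sim\eta/8$, (C.2) gives $H_k\sim\eta/8$.

**Square-root rule.** Every $\mu$ on $[0,1]$ satisfies

$$-m/8\le c_3\le(1-m)/8.\tag{C.3}$$

The upper bound is trivial if $m=1$. Otherwise put $w=v/(1-m)\le m$. Expanding $\int(1-t)(t-m+w)^2\mu(dt)\ge0$ gives

$$c_3\le(1-m)w(1-m-w)\le(1-m)w(1-2w)\le(1-m)/8.$$

The lower bound follows by the reflection $t\mapsto1-t$.

By (B.1), $f=\eta\eta'\bar c_3/6$, and $|\bar c_3|\le1/8$ by (C.3). Taking $a=1$ in (C.1), which is $a=J/\lambda$ in (10), gives oscillation at most $\eta\eta'/24$.

As $\eta\to0$ we have $\bar c_3=c_3+O(\eta)$ uniformly in $\mu$. Choose $a$ with $(1-a)/a=\eta\eta'/48$. Then

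$$(1-a)m+af=\frac{a\eta\eta'}6\{c_3+m/8+O(\eta)\}.$$

By (C.3), $c_3+m/8\in[0,1/8]$. So $H_k\le\{1+O(\eta)\}\sqrt k\,\eta^2/48$.

**No rule is better.** It is enough to consider $\eta'=\eta'(\eta)$ with $H_k\le\eta^2$ as $\eta\to0$. Then $\eta'>k\eta$, and $D_1\le2\eta^2$ by (C.2). Hence $\log\cosh(\eta'/2)\le\eta^2/8+2\eta^2\eta'$, which forces $\eta'=O(\eta)$. The bound on $D_1$ then gives $\eta'^2-k\eta^2=O(\eta^3)$. Uniformly in $\mu$,

$$f=\frac{\eta'^2-k\eta^2}{2(\eta'-k\eta)}\,v+\frac{k\eta^3-\eta'^3}{6(\eta'-k\eta)}\,c_3+O(\eta^3),$$

and the coefficient of $c_3$ is asymptotic to $\sqrt k\,\eta^2/6$.

Take the random measure equal to Bernoulli$(1/4)$ with probability $2/3$ and to $\delta_1$ otherwise. Compare it with its reflection. Both have expected $m$ equal to $1/2$, and their expected variances agree. Their expected third cumulants are $\pm1/16$. So (C.2) applies with $D\sim\sqrt k\,\eta^2/48$, which completes (iii). ∎

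## Appendix D: Proof of Theorem 3

### D.1 The rule

Let $T_j$ be the mean under $\langle\cdot\rangle_j$ of the average of $X$ over the data used in that posterior. Constants below depend only on $B$ and an upper bound for the rates.

**Lemma D.1.** *For a posterior at rate $w$ there are numbers $0\le V\le C\,\mathbb E\langle M_2\rangle$ and $0\le U\le C\,\mathbb E\langle\Delta^2\rangle$ such that*

$$\mathbb E(G-T)=w(V-U)+O(w^2\,\mathbb E\langle M_3\rangle),\qquad\mathbb E\tilde l=\mathbb EG-V/2+O(\mathbb E\langle M_3\rangle).$$

*Proof.* Let $\nu$ be the posterior with the last observation $z_1$ removed, and let $z_2$ be a test point. Put $X_i=X(\cdot;z_i)$ and $F(a,b)=\log\nu(e^{-aX_1-bX_2})$. By exchangeability,

$$\mathbb EG=-\mathbb EF_b(w,0),\qquad\mathbb ET=-\mathbb EF_a(w,0),\qquad\mathbb E\tilde l=\mathbb E\{F(w,0)-F(w,1)\}.$$

The points $z_1,z_2$ are iid and independent of $\nu$. At the origin we therefore have

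$$\mathbb EF_a=\mathbb EF_b,\qquad\mathbb EF_{aa}=\mathbb EF_{bb}=\mathbb E\operatorname{Var}_\nu(X_1)=:V,\qquad\mathbb EF_{ab}=\mathbb E\operatorname{Var}_\nu(\Delta)=:U.$$

On $[0,w]\times[0,1]$, the third derivatives of $F$ are joint cumulants under measures with bounded density relative to $\nu$. They are at most $C\nu(|X_1|^3+|X_2|^3)$ in modulus. Taylor's formula gives both expansions, with moments taken under $\nu$. Finally, $\nu$ has density at most $e^{2wB}$ relative to the full posterior. ∎

Under (11), $\lambda=N\eta'^2-n\eta^2$. Expanding $\lambda(\eta+\eta')$ gives $\lambda(\eta+\eta'-1)=J\eta\eta'$. For $\eta\ge1/2$ we have $\eta+\eta'-1\ge\eta'-\frac12\ge\frac12\sqrt{J/N}$. Hence $\lambda>0$, $\eta'>\sqrt k\,\eta$ and

$$0<\gamma=\frac{\lambda}{N(\eta'+\sqrt k\,\eta)^2}\le\frac{J}{4\sqrt{nN}\,(\eta+\eta'-1)}\le\frac12\sqrt{\frac Jn}.$$

We apply Theorem 1(i) in expectation at two training rates, $\eta$ and $\bar\eta=\eta'/\sqrt k\le\sqrt2\max(\eta,1)$. Its values of $\lambda$ are then

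$$\lambda_0=\lambda-N(\eta'-\sqrt k\,\eta),\qquad\lambda_1=\lambda-n(\bar\eta-\eta),$$

both in $(0,\lambda)$. Put $e_N=72\log(4N)/(\zeta n_*)$. The upper bound in (7) at rate $\eta$, followed by Jensen's inequality under $\langle\cdot\rangle_1$, gives

$$\begin{aligned}\mathbb E\Psi_0(\eta,0)+\lambda_0e_N&\ge\mathbb E\Psi_1\big(\sqrt k\,\eta,\lambda_0(\Delta-\varepsilon_\eta)\big)\\&\ge\mathbb E\big\{\Psi_1(\eta',0)+(\lambda-\lambda_0)T_1+\lambda_0\langle\Delta-\varepsilon_\eta\rangle_1\big\}.\end{aligned}$$

The lower bound at rate $\bar\eta$, followed by Jensen's inequality under $\langle\cdot\rangle_0$, gives

$$\begin{aligned}\mathbb E\Psi_1(\eta',0)+\lambda_1e_N&\ge\mathbb E\Psi_0\big(\bar\eta,-\lambda_1(\Delta+\varepsilon_{\bar\eta})\big)\\&\ge\mathbb E\big\{\Psi_0(\eta,0)-(\lambda-\lambda_1)T_0-\lambda_1\langle\Delta+\varepsilon_{\bar\eta}\rangle_0\big\}.\end{aligned}$$

Since $\lambda=N(\eta'^2-k\eta^2)$, we have $1-\lambda_0/\lambda=(1+\gamma)/(2\eta')$ and $1-\lambda_1/\lambda=(1-\gamma)/(2\eta)$. Add the two inequalities and divide by $\lambda$:

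$$\mathbb E\Big\{G_1-\frac{1+\gamma}{2\eta'}(G_1-T_1)\Big\}\le\mathbb E\Big\{G_0-\frac{1-\gamma}{2\eta}(G_0-T_0)\Big\}+\mathbb E\langle\varepsilon_\eta\rangle_1+\mathbb E\langle\varepsilon_{\bar\eta}\rangle_0+2e_N.$$

By Lemma D.1, the braced expectation with subscript $j$ differs from $\mathbb E\tilde l_j$ by at most $C\,\mathbb E\langle\gamma M_2+M_3+\Delta^2\rangle_j$. Both $\varepsilon_\eta$ and $\varepsilon_{\bar\eta}$ are at most $C(M_3+\zeta M_2)$. This proves (i).

### D.2 Other rules

Use the example of Section 2.1 with $c=(1+\alpha)b^2/4$, which is $b$-local for small $b$. By (5), refitting changes the log odds of the cluster by $\lambda(\alpha-1)b^2/4+O(Nb^4)$. The product risk of the cluster exceeds that of $\phi_0$ by

$$c-\log\cosh b+o(1)=(\alpha-1)b^2/4+O(b^4)+o(1).$$

For small $b$ these two quantities have the same sign. So the refit moves all the mass from the component which predicts better to the one which predicts worse. This proves (ii).

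### D.3 Rates below one half

Take the coin cluster (3) with $c=0$ and $M=\lfloor nb^2/\tau^2\rfloor$ cells. Add two points $\phi_0$ and $\phi_1$ with constant losses $0$ and $-g$. We choose $\tau$ and $g$ below.

Let $S_{j,t}$ be the sum of the signs seen in cell $j$ among the first $t$ observations. At rate $w$, the data multiply the weight of the cluster by $e^{F_t(w)}$, where

$$F_t(w)=\sum_{j=1}^M\log\cosh(wbS_{j,t}).$$

Let $S'$ be a sum of a Poisson$(\tau^2/(kb^2))$ number of fair signs. Let $S$ be the sum after keeping each sign with probability $k$. For Lipschitz $\psi$,

$$\frac1M\sum_j\psi(S_{j,n})\to\mathbb E\psi(S),\qquad\frac1M\sum_j\psi(S_{j,N})\to\mathbb E\psi(S')$$

in probability. Indeed the means converge by Poisson approximation and bounded second moments. Changing one observation changes either average by $O(1/M)$, so the variances are $O(N/M^2)$.

Given the signs in $S'$, the mean of $S$ is $kS'$. By Jensen's inequality, $k\mathbb E|S'|\le\mathbb E|S|$ and

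$$f':=\mathbb E\log\cosh(k\eta bS')<f:=\mathbb E\log\cosh(\eta bS).$$

It follows that $F_n(\eta)=Mf+o_p(M)$ and $F_N(k\eta)=Mf'+o_p(M)$. Also, uniformly in $w\ge0$,

$$0\le\frac{F_N'(w)}N\le\frac bN\sum_j|S_{j,N}|\le g_1+o_p(1),\qquad g_1=\frac{b^2}{\tau^2}\,\mathbb E|bS|.\tag{D.1}$$

Within the cluster, the training posterior mean of $\phi_j$ is $-\tanh(\eta bS_{j,n})$. Averaging over a test point shows that the product risk of the cluster, relative to $\phi_0$, converges to $-g_2$, where

$$g_2=\tfrac12\,\mathbb E\log\{1+\sinh^2(b)\operatorname{sech}^2(\eta bS)\}.$$

As $b\to0$, $bS$ converges in law to $\tau Z$ with $Z$ standard normal, and $\mathbb E(bS)^2=\tau^2$. Using Gaussian integration by parts for the second limit,

$$\frac{g_1}{b^2}\to\frac{\mathbb E|Z|}{\tau},\qquad\frac{g_2}{b^2}\to\frac12\,\mathbb E\operatorname{sech}^2(\eta\tau Z)=\frac{\mathbb E\{Z\tanh(\eta\tau Z)\}}{2\eta\tau}.$$

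The ratio of the second limit to the first tends to $1/(2\eta)>1$ as $\tau\to\infty$. Fix $\tau$ so that this ratio exceeds one, and put $g=(g_1+g_2)/2$. For small $b$ the model is $b$-local, $g>g_1$ and $g_2-g\ge2c_\eta b^2$ for some $c_\eta>0$. None of these choices depends on $k$.

Give $\phi_0$, $\phi_1$ and the cluster prior weights proportional to $1$, $e^{-n\eta g}$ and $e^{-M(f+f')/2}$. In the training posterior their log weights are $0$, $0$ and $M(f-f')/2+o_p(M)$. The cluster takes all the mass, so the product risk relative to $\phi_0$ tends to $-g_2$.

In the refit at rate $w$, the larger of the log weights of $\phi_0$ and $\phi_1$ is $gN(w-k\eta)_+$. By (D.1), with probability tending to one,

$$F_N(w)\le F_N(k\eta)+gN(w-k\eta)_+\quad\text{for all }w\ge0.$$

The log weight of the cluster is therefore lower by at least $M(f-f')/2-o_p(M)$, uniformly in $w$. Every refit concentrates on $\{\phi_0,\phi_1\}$, so its product risk relative to $\phi_0$ is at least $-g-o_p(1)$. This proves (iii). ∎
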